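# A short proof of the Fujisawa–Kojima–Nakata ordering theorem for sparse semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujisawa, Kojima and Nakata gave three formulae for computing a row of the Schur complement matrix in interior-point methods for semidefinite programming. They measured cost by a weighted number of multiplications. For this measure and linearly independent constraint matrices, they proved that the optimal orders of the rows are exactly those in which the numbers of nonzeros of the constraint matrices are nonincreasing, and that in such an order the three formulae are best on three consecutive blocks of rows. This paper derives both assertions from the monotonicity of one explicit function. The twelve cases of the original interchange argument are reduced to two.

*Keywords:* Semidefinite programming; Sparsity; Schur complement matrix; Adjacent interchange

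## 1. Introduction

This paper concerns the order in which to compute the rows of the Schur complement matrix of a sparse semidefinite program. Fujisawa, Kojima and Nakata [1] proposed computing each row by the cheapest of three formulae. Their main theorem [1, Theorem 1] determines all orders that minimize their measure of the total cost, and shows which formula to use where. They implemented the method in SDPA. A modified version is used in SDPT3; see Ito [3, Section 5] for a recent account.

The only proof of the theorem known to us is the one in the Appendix of [1]. It rests on two lemmas. The first shows that interchanging two adjacent rows which are out of order lowers the cost. Its proof runs through the nine ways of assigning formulae to the two rows and splits three of them further. Of the resulting twelve cases, two are written out. The second lemma compares the formulae in pairs by three separate calculations, two of which split again.

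Our aim is a simpler proof of the whole theorem, including the "only if" assertion and the strict inequalities. We keep from [1] the reduction to an adjacent interchange. This is also a classical device in scheduling; see Smith [7] and Lenstra and Shmoys [4, Chapter 4]. The new step is to take the third formula as a baseline and to observe that the amount saved by switching to the better of the other two is monotone. This observation replaces both the list of cases and the three pairwise calculations. No result of [1] is used in the proof.

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and $\boldsymbol X\bullet\boldsymbol Y$ for the trace of $\boldsymbol X^{\mathrm T}\boldsymbol Y$. Given $\boldsymbol C,\boldsymbol A_1,\dots,\boldsymbol A_m\in\mathcal S^n$ and real numbers $b_1,\dots,b_m$, the semidefinite program is

$$
\text{minimize } \boldsymbol C\bullet\boldsymbol X\quad\text{subject to } \boldsymbol A_i\bullet\boldsymbol X=b_i\ \ (1\le i\le m),\quad \boldsymbol X\succeq\boldsymbol O. \tag{1}
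$$

As in [1], the matrices $\boldsymbol A_i$ are taken to be linearly independent. We need this only to know that the number $f_i$ of nonzero elements of each $\boldsymbol A_i$ is positive.

Section 2 recalls the three formulae and their costs. Section 3 states the theorem and explains the idea of the proof. Section 4 records two by-products. The Appendix contains the complete proof.

## 2. Formulae and their costs

The material of this section comes from [1, Section 3]. To find the HRVW/KSH/M direction (see, e.g., [2,5]) or the Nesterov–Todd direction [6] for (1), one solves a linear system whose coefficient matrix is the Schur complement matrix $\boldsymbol B$. It is symmetric, with elements

$$
B_{ij}=\boldsymbol T\boldsymbol A_i\boldsymbol U\bullet\boldsymbol A_j\quad(1\le i,j\le m),
$$

where $\boldsymbol T,\boldsymbol U\in\mathcal S^n$ depend on the current iterate and are treated as dense.

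Let $\Sigma$ be the set of permutations of $\{1,\dots,m\}$. For $\sigma\in\Sigma$, *row $i$* will mean the elements $B_{\sigma(i)\sigma(j)}$ $(i\le j\le m)$. There are three ways to compute it.

- $\mathcal F_1$ forms the whole matrix $\boldsymbol T\boldsymbol A_{\sigma(i)}\boldsymbol U$ and then takes the inner products.
- $\mathcal F_2$ forms $\boldsymbol A_{\sigma(i)}\boldsymbol U$, and evaluates an element of $\boldsymbol T\boldsymbol A_{\sigma(i)}\boldsymbol U$ each time a nonzero of some $\boldsymbol A_{\sigma(j)}$ calls for it.
- $\mathcal F_3$ forms no matrix product, and sums directly over the pairs of nonzeros of $\boldsymbol A_{\sigma(i)}$ and $\boldsymbol A_{\sigma(j)}$.

Fix a constant $\kappa\ge1$, which models the overhead of sparse storage, and put

$$
x_i=\kappa f_{\sigma(i)},\qquad s_i=x_i+x_{i+1}+\dots+x_m\qquad(1\le i\le m). \tag{2}
$$

In this notation, the weighted numbers of multiplications assigned to $\mathcal F_1,\mathcal F_2,\mathcal F_3$ in [1, (10′)–(12′)] are

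$$
d_{1i}(\sigma)=nx_i+n^3+s_i,\qquad d_{2i}(\sigma)=nx_i+(n+1)s_i,\qquad d_{3i}(\sigma)=(2x_i+1)s_i. \tag{3}
$$

When every row is computed by its cheapest formula, the total cost is

$$
d_*(\sigma)=\sum_{i=1}^m\min\{d_{1i}(\sigma),\,d_{2i}(\sigma),\,d_{3i}(\sigma)\}. \tag{4}
$$

## 3. Ordering rows

**Theorem 1** (Fujisawa, Kojima and Nakata [1]). *Let $n,f_1,\dots,f_m$ be positive integers, let $\kappa\ge1$, and define the costs by (2)–(4).*

(i) *The permutations at which $d_*$ attains its minimum over $\Sigma$ are exactly the $\sigma^*$ with*

$$
f_{\sigma^*(1)}\ge f_{\sigma^*(2)}\ge\dots\ge f_{\sigma^*(m)}. \tag{5}
$$

(ii) *For each such $\sigma^*$ there are integers $0\le q_1\le q_2\le m$ for which*

$$
\left.
\begin{array}{lll}
d_{1i}(\sigma^*)\le d_{2i}(\sigma^*), & d_{1i}(\sigma^*)\le d_{3i}(\sigma^*) & \text{if } 0<i\le q_1,\\
d_{2i}(\sigma^*)< d_{1i}(\sigma^*), & d_{2i}(\sigma^*)\le d_{3i}(\sigma^*) & \text{if } q_1<i\le q_2,\\
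d_{3i}(\sigma^*)< d_{1i}(\sigma^*), & d_{3i}(\sigma^*)< d_{2i}(\sigma^*) & \text{if } q_2<i\le m.
\end{array}
\right\} \tag{6}
$$

The proof is given in the Appendix, and its idea is as follows. Define the *saving* of a row to be its cost under $\mathcal F_3$ minus its least cost. The saving is a nondecreasing function of $x_i$ and of $s_i$. Now interchange two adjacent rows so that the denser matrix moves to the front.

- If both rows had a positive saving, both were computed by $\mathcal F_1$ or $\mathcal F_2$. The better of these two formulae costs $nx_i$ plus an increasing function of $s_i$. The interchange lowers the second row's $s_i$ and leaves the first row's unchanged, so it helps.
- Otherwise at most one row saved anything, and the new front row alone saves at least as much. The interchange also lowers the baseline cost under $\mathcal F_3$, so again it helps.

## 4. Concluding remarks

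(A) The proof also bounds the loss incurred by an arbitrary order. If $\sigma\in\Sigma$ and $\sigma^*$ satisfies (5), then

$$
d_*(\sigma)-d_*(\sigma^*)\ \ge\ \kappa\sum_{1\le i<j\le m}\max\{f_{\sigma(j)}-f_{\sigma(i)},\,0\}. \tag{7}
$$

To see this, sort $\sigma$ by the interchanges of Lemma A.2. Each of them lowers the right-hand side by exactly the number $\delta$ in that lemma, and the left-hand side by at least $\delta$. At the end both sides vanish.

Equality holds in (7) whenever $2\kappa\sum_i f_i\le n$. In that case $s_i\le n/2$ for every row of every order, so all savings vanish by (A.1). Each interchange then gains exactly $\delta$ by (A.4).

(B) Remark (B) in [1, Section 5] counts the additions, which (3) ignores. For $\mathcal F_1$ and $\mathcal F_2$ they are as numerous as the multiplications, while for $\mathcal F_3$ there are $(f_{\sigma(i)}+1)\sum_{j\ge i}f_{\sigma(j)}$ of them. Suppose that we include them, weighting each $f_j$ by $\kappa$ as before. The three costs become

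$$
2d_{1i}(\sigma),\qquad 2d_{2i}(\sigma),\qquad 2\bigl(\tfrac32x_i+1\bigr)s_i .
$$

Theorem 1 holds for these costs too. After division by $2$, the only change in (3) is that $2x_i$ becomes $\frac32x_i$. This changes the constant term in (A.1) from $2$ to $\frac32$, and it leaves (A.3) and (A.4) valid. The rest of the proof is unaffected.

(C) Theorem 1 and the remarks above concern operation counts, not running times. They do not cover the finer counts in [1, Section 5, Remark (A)], which also depend on the number of nonzero rows of each $\boldsymbol A_i$.

## Appendix. Proof of Theorem 1

For real $x,s>0$, define

$$
c_{12}(x,s)=nx+s+\min\{n^3,ns\},\qquad c_3(x,s)=(2x+1)s,\qquad c_*=\min\{c_{12},c_3\}.
$$

By (3) and (4),

$$
c_{12}(x_i,s_i)=\min\{d_{1i}(\sigma),d_{2i}(\sigma)\},\qquad c_3(x_i,s_i)=d_{3i}(\sigma),\qquad d_*(\sigma)=\sum_{i=1}^m c_*(x_i,s_i).
$$

The saving is $w=c_3-c_*\ge0$.

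**Lemma A.1.** *On $x,s>0$, the functions $\varphi=(c_3-c_{12})/(xs)$ and $w$ are nondecreasing in each variable.*

**Proof.** We have

$$
\varphi(x,s)=2-\frac ns-\min\Bigl\{\frac{n^3}{xs},\,\frac nx\Bigr\}, \tag{A.1}
$$

and each of the three fractions is nonincreasing in each variable. This proves the claim for $\varphi$. The claim for $w=xs\cdot\max\{\varphi,0\}$ follows, since both factors are nonnegative and nondecreasing. □

**Lemma A.2.** *Let $\sigma\in\Sigma$ and $1\le l<m$ satisfy $\delta:=\kappa(f_{\sigma(l+1)}-f_{\sigma(l)})>0$. Let $\tau$ be obtained from $\sigma$ by interchanging $\sigma(l)$ and $\sigma(l+1)$. Then $d_*(\sigma)\ge d_*(\tau)+\delta$.*

**Proof.** Put $x=x_l$, $y=x_{l+1}$ and $s=s_l$, so that $\delta=y-x$ and $s\ge x+y$. The interchange alters the points $(x_i,s_i)$ only for $i=l,\,l+1$, where it replaces

$$
P=(x,s),\quad Q=(y,s-x)\qquad\text{by}\qquad P'=(y,s),\quad Q'=(x,s-y).
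$$

So we must show that

$$
c_*(P)+c_*(Q)\ \ge\ c_*(P')+c_*(Q')+\delta. \tag{A.2}
$$

The corresponding relations for $c_{12}$ and $c_3$ are

$$
c_{12}(P)+c_{12}(Q)\ \ge\ c_{12}(P')+c_{12}(Q')+\delta, \tag{A.3}
$$

$$
c_3(P)+c_3(Q)\ =\ c_3(P')+c_3(Q')+\delta. \tag{A.4}
$$

Indeed, (A.3) reduces to $\min\{n^3,n(s-x)\}\ge\min\{n^3,n(s-y)\}$, which holds because $x<y$. Both sides of (A.4) equal $2(x+y+1)s-2xy-x$.

If $w(P)$ and $w(Q)$ are both positive, then $c_*=c_{12}$ at $P$ and $Q$. Since $c_*\le c_{12}$ at $P'$ and $Q'$, (A.2) follows from (A.3).

Otherwise one of $w(P),w(Q)$ is zero. Since $P'\ge P$ and $P'\ge Q$ coordinatewise, Lemma A.1 gives

$$
w(P)+w(Q)\ \le\ w(P')\ \le\ w(P')+w(Q').
$$

Subtracting this from (A.4) yields (A.2). □

**Proof of Theorem 1.** (i) A minimizer exists because $\Sigma$ is finite, and every minimizer satisfies (5) by Lemma A.2. All permutations satisfying (5) have the same sequence $x_1,\dots,x_m$, hence the same cost. So all of them are minimizers.

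(ii) Take $\sigma=\sigma^*$ in (2), and write $d_{ki}$ for $d_{ki}(\sigma^*)$. The definitions give

$$
\min\{d_{1i},d_{2i}\}\le d_{3i}\iff\varphi(x_i,s_i)\ge0,\qquad\qquad d_{1i}\le d_{2i}\iff s_i\ge n^2.
$$

Both $x_i$ and $s_i$ are nonincreasing in $i$, and by Lemma A.1 so is $\varphi(x_i,s_i)$. Hence the first condition holds exactly for $i\le q_2$ and the second exactly for $i\le q$, for some $q_2,q\in\{0,1,\dots,m\}$. With $q_1=\min\{q,q_2\}$, this gives (6). □

## References

[1] K. Fujisawa, M. Kojima and K. Nakata, Exploiting sparsity in primal–dual interior-point methods for semidefinite programming, *Mathematical Programming* 79 (1997) 235–253.

[2] C. Helmberg, F. Rendl, R.J. Vanderbei and H. Wolkowicz, An interior-point method for semidefinite programming, *SIAM Journal on Optimization* 6 (1996) 342–361.

[3] N. Ito, A study on the algorithm and implementation of SDPT3, Technical report, arXiv:2512.24623, 2026.

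[4] J.K. Lenstra and D.B. Shmoys, *Elements of Scheduling*, arXiv:2001.06005, 2020.

[5] R.D.C. Monteiro, Primal–dual path-following algorithms for semidefinite programming, *SIAM Journal on Optimization* 7 (1997) 663–678.

[6] Yu.E. Nesterov and M.J. Todd, Primal–dual interior-point methods for self-scaled cones, *SIAM Journal on Optimization* 8 (1998) 324–364.

[7] W.E. Smith, Various optimizers for single-stage production, *Naval Research Logistics Quarterly* 3 (1956) 59–66.
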